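# ATTENTION LANDSCAPES ARE BENIGN AT THE COMPUTATIONAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many samples does an attention model need before every stationary point of its training loss is good? We study this question without assuming that gradients correlate with the prediction error. Our main result concerns a self-attention layer with a trainable key–query matrix. For every Gaussian multi-index model in dimension $p$ with generative leap exponent $k$, all stationary points recover the hidden subspace from $\tilde O(p^{\max(1,k/2)})$ samples. This matches the known low-degree lower bound for efficient algorithms, and the loss depends on neither $k$ nor the link function. For softmax attention with a global mask, trained by least squares on any sparse Boolean target of leap $k$, we show that $O(p^{(k-1)/2}\log p)$ samples suffice. With a noise-level $\ell_1$ penalty, this threshold is sharp up to constants.

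## 1 INTRODUCTION

Attention is meant to let a model find the few features that matter in a large input. To explain its success, one needs to know both that good attention weights generalize from little data and that local optimization finds them.

The paper *Understanding Attention Mechanisms* [UAM] combines these requirements in one goal: bound the sample size at which every stationary point of an attention model predicts well. It treats a global mask and self-attention. Its conditions (A5) and (A10), however, assume that a sizeable residual has constant correlation with some gradient feature, which largely rules out bad population stationary points in advance. Some such condition is needed for its architecture, since two-layer ReLU networks have spurious minima even with infinite data (Safran & Shamir, 2018). This leaves open whether attention can itself produce a benign landscape, and how few samples that takes.

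For targets that depend on few features, later work has identified a *leap* $k$ that governs the difficulty of learning. Online SGD is known to succeed with about $p^{k-1}$ samples in several settings (Ben Arous et al., 2021; Abbe et al., 2023). Modified gradient methods reach $p^{k/2}$ for single-index models (Damian et al., 2023; Chen et al., 2026). For general Gaussian multi-index models, Damian, Lee & Bruna (2025) prove a low-degree lower bound of $p^{k/2}$. They match it by a sequence of spectral steps, each built from Hermite tensors of a chosen order and the subspace found so far; see also Latourelle-Vigeant & Misiakiewicz (2026). These results concern particular algorithms. Analyses of whole empirical landscapes cover monotone links, phase retrieval and the proportional regime $n\asymp p$ (Mei et al., 2018; Sun et al., 2018; Maillard et al., 2026; Montanari & Zhou, 2026). For trainable masks, Liu & Ruan (2020) recover pure interactions of order $k$ from $p^{2(k-1)}\log p$ samples, and Zhu et al. (2025) learn leap-$k$ targets from $p^{k-1+\epsilon}$ samples. Ruan et al. (2021; 2025) study which features are found at stationary points.

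We show that attention can make the entire empirical landscape benign at the computational threshold. Theorem 2 gives one nonconvex loss, on one dataset, all of whose stationary points recover the hidden subspace of an arbitrary Gaussian multi-index model from $\tilde O(p^{\max(1,k/2)})$ samples. To our knowledge, no loss was previously known to have this property. Theorem 1 treats the global mask, where the threshold is the square root of the rate $p^{k-1}$, up to a logarithm. The models differ from those of [UAM]: attention acts across examples and is not followed by a hidden layer.

## 2 ATTENTION MODELS

We observe i.i.d. examples $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^p$. Each example is a token. Its input supplies the query and the key, and its label supplies the value. During training, each token attends to all the others. This is attention between datapoints (Kossen et al., 2021), with the leave-one-out training of classical metric learning (Goldberger et al., 2004; Weinberger & Tesauro, 2007). In both models, a learned term is added to a fixed scaled dot product.

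**Global attention.** For a mask $a\in\mathbb R^p$ and a scale $0<\sigma\le p^{-1/2}$, the prediction is

$$f_a(x)=\sum_{l=1}^n \operatorname{softmax}_l\big(\langle x,(\sigma\mathbf 1+a)\odot x_l\rangle\big)\,y_l .$$

The choice $\sigma=p^{-1/2}$ is the scaling of Vaswani et al. (2017). Let $f_a^{-i}$ omit example $i$. For $B\ge1$ and $\mu\ge0$, we minimize

$$\frac1{2n}\sum_{i=1}^n\big(y_i-f^{-i}_a(x_i)\big)^2+\mu\|a\|_1\quad\text{over}\quad a\in[0,B]^p,\ \ \|a\|_1\le Bs_0. \tag{1}$$

Up to the scale $B$, this set is the convex hull of the $s_0$-sparse masks of [UAM].

**Self-attention.** For a symmetric matrix $A$ with $\|A\|<1$, define

$$S_A(x,x')=x^\top A(I-A^2)^{-1}x'-\tfrac12\,x'^\top A^2(I-A^2)^{-1}x',\qquad K_A(x,x')=\frac{e^{S_A(x,x')}}{\mathbb E_{x''\sim N(0,I)}\,e^{S_A(x,x'')}} .$$

Thus $K_A$ is a softmax weight with a key bias, normalized by its expected denominator. It is the Mehler kernel: the density of two standard Gaussian vectors with cross-covariance $A$, relative to two independent ones.

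Put

$$\rho=p^{-1/2},\qquad \ell=\log n,\qquad \beta=\ell^{-4},\qquad 0\le\lambda\le1-\rho .$$

The layer subtracts two attention maps, an idea taken from the Differential Transformer (Ye et al., 2025). The maps share a trainable matrix $M$. With a fixed value map $\psi$, the output at token $i$ is

$$o_i(M)=\frac1{n-1}\sum_{j\ne i}k_M(x_i,x_j)\,\psi(y_j),\qquad k_M=K_{\rho I+\beta M}-\lambda K_{\beta M}.$$

We minimize the correlation loss

$$L(M)=-\frac1n\sum_{i=1}^n\langle\psi(y_i),o_i(M)\rangle \tag{2}$$

over

$$\mathcal S=\{M:\ 0\preceq M\preceq I,\ \ \operatorname{tr}M\le s_0,\ \ x_i^\top Mx_i\le\ell^2\ \text{for all } i\}.$$

The first two constraints are the usual convex relaxation of a rank bound (Vu et al., 2013). The third prevents large learned logits on training tokens.

Both problems are nonconvex, with convex feasible sets. A feasible point $\theta$ is *$\eta$-stationary* for an objective $L$ if $\langle\nabla L(\theta),\theta'-\theta\rangle\ge-\eta$ for all feasible $\theta'$. It is *stationary* if this holds with $\eta=0$. Every local minimum is stationary.

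## 3 LOSS LANDSCAPES OF THE ATTENTION MODELS

The link function and $s_0$ are fixed while $p$ grows. Constants may depend on them, but never on $p$ or $n$.

### 3.1 STATIONARY POINTS OF THE GLOBAL ATTENTION MODEL

Write $f^\star(x)=\mathbb E[y\mid x]=\sum_S\hat f(S)\chi_S(x)$, where $\chi_S$ is the product of the coordinates in $S$. We use two assumptions.

(A1) The input is uniform on $\{\pm1\}^p$ with $p\ge4$, and $|y|\le1$. The set $S^\star$ of coordinates on which $f^\star$ depends has size $s$, where $1\le s\le s_0$.

(A2) The leap of $f^\star$ is $k$, that is,

$$k=\max_{T\subsetneq S^\star}\ \min\{|S\setminus T|:\ \hat f(S)\neq0,\ S\not\subseteq T\}.$$

**Theorem 1.** *Assume (A1) and (A2), and fix $B\ge1$ and $\delta\in(0,1)$. There are constants $c_0,C_0,C>0$, independent of $\sigma$ and $\mu$, such that for $n\ge C_0\log p$ the following hold with probability at least $1-\delta$.*

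*(a) If $\mu+(\log p)/n\le c_0\sigma^{k-1}$, every stationary point $a$ of (1) has $a_j=B$ for all $j\in S^\star$, and*

$$\big(\mathbb E_x(f_a(x)-f^\star(x))^2\big)^{1/2}\le2s\,e^{-2B}+C\sqrt{(\log p)/n}.$$

*(b) If also $\mu\ge C_0(\log p)/n$, the only stationary point is $B\mathbf 1_{S^\star}$.*

*(c) If $\mu\ge C_0\big((\log p)/n+\sigma^{k-1}\big)$, then (1) has a local minimum with root mean squared prediction error at least $c_0$.*

**Remark:** Part (a) allows $\mu=0$. For $\mu=2C_0(\log p)/n$, parts (b) and (c) show that bad local minima disappear at $n\asymp\sigma^{-(k-1)}\log p$. The threshold is therefore $p^{k-1}\log p$ for $\sigma=1/p$, and $p^{(k-1)/2}\log p$ for the usual scaling. In the latter case, leap-one targets need $O(\log p)$ samples and a noisy XOR needs $O(\sqrt p\log p)$.

### 3.2 STATIONARY POINTS OF THE SELF-ATTENTION MODEL

The relevant features now span an unknown subspace.

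(A3) The input is $x\sim N(0,I_p)$. The label depends on $x$ only through $z=U^\top x$, where $U\in\mathbb R^{p\times s}$ has orthonormal columns and $s\le s_0$. The law of $(z,y)$ is fixed.

(A4) For every proper subspace $V\subsetneq\mathbb R^s$, some Hermite polynomial $h$ in the coordinates of $V^\perp$, of degree between $1$ and $k$, satisfies $\mathbb E[h(z)\mid y,z_V]\ne0$.

(A5) The map $\psi$ takes values in the unit ball of a separable Hilbert space, and $\int\psi\,d\nu\ne0$ for every nonzero finite signed measure $\nu$ on the labels.

When $s$ is minimal, (A4) holds with $k$ equal to the generative leap exponent. It therefore excludes no link function (Appendix A). Put $\bar k=\max(k,2)$.

**Theorem 2.** *Assume (A3) to (A5) and $p\le n\le e^p$. There is a constant $C$ such that, with probability tending to 1 as $p\to\infty$, every $\eta$-stationary point $M$ of (2) satisfies*

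$$\|I_s-U^\top MU\|\le(\log n)^C\,p^{(\bar k-1)/2}\Big(\eta+\frac{(1-\lambda)\,p}{n}\Big).$$

*In particular, for $\lambda=1-p^{-1/2}$, every stationary point satisfies*

$$\|I_s-U^\top MU\|\le(\log n)^C\,\frac{p^{\max(1,k/2)}}{n}.$$

**Remark:** If $s_0=s$, then $\|M-UU^\top\|_F^2\le2s\|I_s-U^\top MU\|$, so all stationary points approach the true projection.

For $k\le2$, the sample size is nearly proportional to the number of unknowns. For larger $k$, Damian, Lee & Bruna (2025, Theorem 1) show that polynomials of degree $O(\log^2p)$ cannot detect the hardest leap from $O(p^{k/2-\epsilon})$ samples. Approximate stationary points of (2) can be found in polynomial time. Hence the exponent in Theorem 2 cannot be improved unless the low-degree prediction fails.

### 3.3 EXTENSION TO PREDICTION AND RUNNING TIME

**Corollary 1.** *In Theorem 2, let $|y|\le1$ and $\lambda=1-p^{-1/2}$. For each $\gamma>0$ there are constants $\delta\in(0,1)$ and $N$ with the following property. Suppose $n\ge2\delta^{-1}(\log n)^Cp^{\bar k/2}$. Then, with probability tending to 1:*

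*(a) For every $(1/n)$-stationary point $M$, ordinary softmax attention with scores $S_{(1-\delta)M}$ over $N$ fresh labeled examples predicts $\mathbb E[y\mid x]$ with expected squared error at most $\gamma^2$.*

*(b) From any starting point in $\mathcal S$, the Frank–Wolfe method finds such an $M$ in $\operatorname{poly}(n)$ steps.*

### 3.4 DISCUSSION: WHERE THE EXPONENTS COME FROM

The fixed dot product gives every feature weight $p^{-1/2}$ while keeping the second moment of the attention weights bounded. A missing group of $k$ features then produces a slope of order $p^{-(k-1)/2}$.

Standard uniform convergence bounds gradient errors by $\sqrt{p/n}$, which would require $n\gtrsim p^k$. We instead split the error into a linear part and a degenerate U-statistic. The variance of the linear part is bounded by a multiple of the slope itself, so this part is small exactly where the landscape is flat. For a mask, the degenerate part is $O((\log p)/n)$.

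A full matrix can also fit noise, which contributes $\tilde O(p/n)$ to our bound. The leading part of this noise is common to the two attention maps. Subtracting them lowers it to $\tilde O(\sqrt p/n)$ and preserves the slope. For a single map ($\lambda=0$), Theorem 2 gives the exponent $(\bar k+1)/2$. We do not prove that this loss is necessary.

## 4 CONCLUSIONS

Attention across examples can have only good stationary points, for arbitrary low-dimensional targets. For Gaussian multi-index models, this happens at the sample exponent at which efficient learning is believed to become possible. Theorem 2 uses expected softmax denominators, a correlation loss and a constraint on the learned logits. Proving it with the empirical denominators and squared loss of Theorem 1 remains open.

# Appendices

Section A discusses the assumptions, and Section B contains the proofs.

## A JUSTIFICATION OF THE ASSUMPTIONS

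(A1) and (A3) are the standard sparse and multi-index models. (A2) is the definition of the leap of Abbe et al. (2023). (A5) holds for one-hot vectors on a finite label set, and for the feature map of the Gaussian kernel on $\mathbb R$. Only the kernel $\kappa(y,y')=\langle\psi(y),\psi(y')\rangle$ enters (2). The use of such a label kernel inside a Hermite U-statistic is due to Damian, Lee & Bruna (2025).

For (A4), recall that these authors construct a chain $0=V_0\subset\dots\subset V_L=\mathbb R^s$. The number $k_{i+1}$ is the least positive order at which the Hermite tensor of $z_{V_i^\perp}$ has nonzero mean given $(y,z_{V_i})$. The space $V_{i+1}$ adds the span of that conditional tensor. Their exponent is $\max_ik_i$.

Given a proper subspace $V$, choose $i$ with $V_i\subseteq V$ and $V_{i+1}\not\subseteq V$. In a basis adapted to $V_i\subseteq V$, some nonzero entry of the conditional tensor involves a coordinate of $V^\perp$. Its polynomial factors as $h'(z_V)h(z_{V^\perp})$, with $1\le\deg h\le k_{i+1}$. The entry would vanish if $\mathbb E[h\mid y,z_V]=0$. So (A4) holds with $k=\max_ik_i$. Taking $V=V_i$ shows that no smaller $k$ works.

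## B PROOFS

### B.1 NOTATION AND STANDARD TOOLS

Write $\xi=(x,y)$ for an example and $\mathbb E_n$ for the sample mean. For a kernel $h(\xi,\xi')$, let $\operatorname{Av}h$ be its average over ordered pairs of distinct examples. Its projections are $h_1(\xi)=\mathbb E_{\xi'}h$ and $h_2(\xi')=\mathbb E_\xi h$. Its degenerate part is $h^\circ=h-h_1-h_2+\mathbb Eh$. Then

$$\operatorname{Av}h=\mathbb Eh+(\mathbb E_n-\mathbb E)(h_1+h_2)+\operatorname{Av}h^\circ. \tag{3}$$

Besides Bernstein's inequality, we use the following published bounds, in which $C$ is universal.

**(T1)** (Nemirovski's inequality; Dümbgen et al., 2010.) For $N$ functions with $|\phi|\le\bar\phi$,

$$\mathbb E\max_\phi|(\mathbb E_n-\mathbb E)\phi|^2\le C\log(2N)\,\mathbb E\bar\phi^2/n .$$

**(T2)** (Decoupling and symmetrization; de la Peña & Giné, 1999, Chapter 3.) Let $(\xi_j')$ be an independent copy of the sample, and let $\varepsilon,\varepsilon'$ be independent Rademacher vectors. Put $H_h=(h(\xi_i,\xi'_j)1_{i\ne j})_{i,j}$. For a separable class of integrable kernels,

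$$\mathbb E\sup_h|\operatorname{Av}h^\circ|\le Cn^{-2}\,\mathbb E\sup_h|\varepsilon^\top H_h\varepsilon'| .$$

**(T3)** (Hanson–Wright with a union bound; Rudelson & Vershynin, 2013.) For $N$ fixed matrices,

$$\mathbb E\max_H|\varepsilon^\top H\varepsilon'|\le C\sqrt{\log (2N)}\,\max_H\|H\|_F+C\log(2N)\max_H\|H\| .$$

**(T4)** (Rudelson, 1999, applied in the span of the sample.) For $n\ge2$ i.i.d. vectors in a Hilbert space,

$$\mathbb E\Big\|\sum_iv_i\otimes v_i\Big\|\le2n\|\mathbb Ev\otimes v\|+C\log n\;\mathbb E\max_i\|v_i\|^2 .$$

### B.2 PROOF OF THEOREM 1

*Proof.* Put $\epsilon^2=(\log p)/n$, $\rho_0=\tanh\sigma\in[\sigma/2,\sigma]$, $\rho_j=\tanh(\sigma+a_j)$ and $\rho^S=\prod_{j\in S}\rho_j$. Write $\partial_j$ for $\partial/\partial\rho_j$. Since $d\rho_j/da_j\in[c,1]$, derivatives in $a_j$ and $\rho_j$ are comparable. Let $u_j$ be the product of the $j$-th coordinates of $x$ and $x'$. The attention weights are proportional to

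$$K(x,x')=\prod_{j=1}^p(1+\rho_ju_j).$$

**a. The population gradient**

The operator with kernel $K$ multiplies $\chi_S$ by $\rho^S$. Define

$$\bar f=\sum_S\hat f(S)\rho^S\chi_S,\qquad m_j=\sum_{S\ni j}|\hat f(S)|\rho^{S\setminus j}.$$

Then $|\bar f|\le1$ and $|\partial_j\bar f|\le m_j\le C$. Fix $j$ and consider

$$h(\xi,\xi')=(y-\bar f(x))\,(y'-\bar f(x))\,\partial_jK(x,x').$$

Its mean is

$$\mathbb Eh=\sum_{S\ni j}\hat f(S)^2(1-\rho^S)\rho^{S\setminus j}\in[c\,m_j,\ m_j]. \tag{4}$$

Let $\Phi=\{\chi_T,\ y\chi_T:T\subseteq S^\star\}$. We claim that $h_1$ and $h_2$ are linear combinations of $\Phi$ whose coefficients have $\ell_1$ norm at most $Cm_j$.

This is clear for $h_1=(y-\bar f)\partial_j\bar f$. For $h_2$, let $r=f^\star-\bar f$, and let $T_j$ multiply $\chi_S$ by $1_{j\in S}\,\rho^{S\setminus j}$. Then $h_2=y'\,T_jr-T_j(r\bar f)$. The first term obeys the claim because $|\hat r|\le|\hat f|$. In the second, a pair $S,S'$ with $j\in S\triangle S'$ contributes at most

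$$|\hat f(S)\hat f(S')|\,\rho^{S'}\rho^{(S\triangle S')\setminus j}.$$

The product of powers is at most $\rho^{S\setminus j}$ if $j\in S$, and at most $\rho^{S'\setminus j}$ if $j\in S'$. This proves the claim.

**b. Uniform control of the empirical gradient**

Form a random set $J$ by including each coordinate $l$ independently with probability $(\rho_l-\rho_0)/(1-\rho_0)\le2a_l$. Let $K_J$ and $\partial_jK_J$ be the values of $K$ and $\partial_jK$ when $\rho_l=1$ on $J$ and $\rho_l=\rho_0$ elsewhere. By multilinearity, $K=\mathbb E_JK_J$ and $\partial_jK=\mathbb E_J\partial_jK_J$. Moreover,

$$|K_J|,\ |\partial_jK_J|\le2^{|J|+1}K_\emptyset,\qquad \mathbb E_{x'}K_\emptyset^2=(1+\rho_0^2)^p\le e,\qquad \mathbb E_J4^{|J|}\le e^{6Bs_0}.$$

Let $\mathcal K_m$ consist of all $2^{-m-1}K_J$ and $2^{-m-1}\partial_jK_J$ with $|J|=m$. This class has at most $2p^{m+1}$ elements and envelope $K_\emptyset$. For every feasible mask and every linear functional $\Lambda$,

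$$|\Lambda(K)|,\ |\Lambda(\partial_jK)|\le C\sup_m2^{-m}\max_{G\in\mathcal K_m}|\Lambda(G)|. \tag{5}$$

For a query $x$, let $Z$ and $N$ be the sample averages of $K(x,x_l)$ and $K(x,x_l)y_l$, so that $f_a(x)=N/Z$. Let $\Delta(x)$ be the supremum, over masks and $j$, of

$$|Z-1|+|N-\bar f(x)|+|\partial_jZ|+|\partial_jN-\partial_j\bar f(x)|.$$

Define $Z_i,N_i,\Delta_i$ in the same way for the query $x_i$, omitting example $i$. By (5) and (T1), both $\mathbb E\Delta(x)^2$ and $\mathbb E\Delta_i^2$ are at most $C\sum_m4^{-m}(m+1)\epsilon^2\le C\epsilon^2$.

The kernel $h$ is a bounded linear combination of the kernels $\phi(\xi)\phi'(\xi')\partial_jK$ with $\phi,\phi'\in\Phi$. Apply (5), (T2) and (T3), using $\|H\|\le\|H\|_F$ and the envelope $K_\emptyset$. This gives $\mathbb E\sup_{a,j}|\operatorname{Av}h^\circ|\le C\epsilon^2$.

By Markov's inequality, with probability at least $1-\delta$,

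$$\mathbb E_x\Delta(x)^2+\frac1n\sum_i\Delta_i^2+\sup_{a,j}|\operatorname{Av}h^\circ|+\max_{\phi\in\Phi}|(\mathbb E_n-\mathbb E)\phi|^2\le C\epsilon^2. \tag{6}$$

We work on this event. Since $|f_a|\le1$ and $f_a-\bar f=N-\bar f+f_a(1-Z)$, we have

$$|f_a(x)-\bar f(x)|\le\Delta(x). \tag{7}$$

The same bound holds with example $i$ omitted. Next, $\partial_jf_a^{-i}=(\partial_jN_i-f_a^{-i}\partial_jZ_i)/Z_i$. Evaluating at $x_i$, we obtain

$$\big|(y_i-f_a^{-i})\partial_jf_a^{-i}-(y_i-\bar f)(\partial_jN_i-\bar f\,\partial_jZ_i)\big|\le C\Delta_i(m_j+\Delta_i).$$

For $\Delta_i\le1/2$, this follows from (7) and $Z_i\ge1/2$. For $\Delta_i>1/2$, the second product is at most $C\Delta_i$. The first is at most $C$, because $\partial f_a^{-i}/\partial a_j$ is a covariance of two variables bounded by 1. So the bound holds in both cases.

The average of the second product over $i$ is $\operatorname{Av}h$. Let $D_j$ be minus the derivative in $a_j$ of the squared loss in (1). Combining (3), (4), (6) and the claim of part a gives, for $C_0$ large,

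$$c\,m_j-C\epsilon^2\le D_j\le C\,m_j+C\epsilon^2\qquad\text{for all feasible } a \text{ and all } j. \tag{8}$$

**c. Stationary points**

For (a), suppose that $T=\{j\in S^\star:a_j=B\}$ is a proper subset of $S^\star$. By (A2), some $S$ with $\hat f(S)\ne0$ has $1\le|S\setminus T|\le k$. Any $j\in S\setminus T$ then has $m_j\ge c\sigma^{k-1}$.

If $\|a\|_1<Bs_0$, increasing $a_j$ is feasible. Otherwise some $i\notin S^\star$ has $a_i>0$, and moving mass from $i$ to $j$ is feasible. Since $m_i=0$, (8) shows that in either case the directional derivative is strictly negative when $c_0$ is small. Hence $T=S^\star$ at every stationary point. It follows that $\|\bar f-f^\star\|_{L^2}\le s(1-\tanh B)\le2se^{-2B}$. Now (6) and (7) give the error bound.

For (b), (8) shows that the objective has a strictly positive derivative in every coordinate outside $S^\star$. These coordinates therefore vanish at a stationary point.

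For (c), let $T$ attain the maximum in (A2). On the face of masks supported in $T$, every $j\notin T$ has $m_j\le C\sigma^{k-1}$. By (8), the objective has strictly positive derivatives in these coordinates on the face, and hence near it. A minimizer on the face is therefore a local minimum of (1).

Choose $S\not\subseteq T$ with $\hat f(S)\ne0$. At this minimum, $\|\bar f-f^\star\|_{L^2}\ge(1-\rho_0)|\hat f(S)|\ge|\hat f(S)|/2$. By (6) and (7), its prediction error is at least $c_0$. $\square$

### B.3 PROOF OF THEOREM 2

*Proof.* Put $\Pi=UU^\top$ and $\vartheta=1-\lambda\ge\rho$, and take $p$ large. Since $\mathbb EK_{\rho I}=1$ and $n\le e^p$, with probability $1-O(1/n)$,

$$\max_i\|U^\top x_i\|\le\ell,\qquad\max_i\|x_i\|^2\le10p,\qquad\operatorname{Av}K_{\rho I}\le n. \tag{9}$$

On this event $\Pi\in\mathcal S$. We test stationarity only in the direction $\Pi-M$. For $0\preceq M\preceq I$ with $\operatorname{tr}M\le s_0$, define the symmetric kernel

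$$h_M(\xi,\xi')=\kappa(y,y')\,\frac{d}{dt}k_{M+t(\Pi-M)}(x,x')\Big|_{t=0},$$

and put $Q(M)=\mathbb Eh_M$. An $\eta$-stationary point satisfies $\operatorname{Av}h_M\le\eta$. We bound the three terms of (3) in turn.

**a. The population landscape**

We prove that, for a constant $J$,

$$\mathbb Eh_{M,1}^2\le C\vartheta\,Q(M),\qquad Q(M)\ge c\,\beta^{J+1}\rho^{\bar k-1}\|I_s-U^\top MU\|. \tag{10}$$

Let $F(x)=\mathbb E[\psi(y)\mid x]=F_0(U^\top x)$, and let $T_A$ be the operator with kernel $K_A$. Then

$$T_AF(x)=\Psi\big((AU)^\top x,\ (AU)^\top AU\big),\qquad\Psi(u,\Sigma)=\mathbb E_{z\sim N(u,I_s-\Sigma)}F_0(z). \tag{11}$$

In particular, $T_AF$ depends on $A$ only through $AU$. Since $(\Pi-M)U=(I-M)U$, we may replace the direction $\Pi-M$ by $I-M$ when computing $h_{M,1}$. The latter direction commutes with $M$.

Use an eigenbasis of $M$, with eigenvalues $\mathbf m=(m_a)$. For diagonal $A$, Mehler's formula says that $T_A$ multiplies the Hermite polynomial with multi-index $\alpha$ by $\prod_aA_{aa}^{\alpha_a}$. Hence $h_{M,1}(\xi)=\langle\psi(y),\mathcal DF(x)\rangle$, where $\mathcal D$ is diagonal in the Hermite basis, with eigenvalues

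$$d_\alpha=\beta\sum_{a:\alpha_a>0}(1-m_a)\,\alpha_a\,\tau_{\alpha-e_a},\qquad \tau_\alpha=(\rho+\beta\mathbf m)^\alpha-\lambda(\beta\mathbf m)^\alpha. \tag{12}$$

We have

$$0\le\tau_\alpha\le\vartheta\beta^{|\alpha|}+|\alpha|\rho(\rho+\beta)^{|\alpha|-1}\le C\vartheta2^{-|\alpha|}.$$

Thus $0\preceq\mathcal D\preceq C\vartheta I$. It follows that $\|\mathcal DF\|^2\le C\vartheta\langle F,\mathcal DF\rangle=C\vartheta Q(M)$, which is the first bound in (10).

For the second bound, note that $\langle F,T_AF\rangle$ depends only on $U^\top AU$. The same calculation in dimension $s$ gives

$$Q(M)=\sum_{\alpha\in\mathbb N^s}d_\alpha\|\hat F_0(\alpha)\|^2.$$

Here the orthonormal Hermite coefficients are taken in an eigenbasis of $U^\top MU$, and $\mathbf m$ in (12) now lists the eigenvalues of that matrix.

Consider any orthonormal basis of $\mathbb R^s$ and any nonempty set $O$ of its indices. We claim that some $\alpha$ satisfies

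$$1\le|\alpha_O|\le k,\qquad|\alpha|\le J,\qquad\|\hat F_0(\alpha)\|\ge c, \tag{13}$$

with $J$ and $c$ independent of the basis.

Let $V$ be spanned by the basis vectors outside $O$. By (A4) and linearity, there is a basis Hermite polynomial $h$ in the coordinates $O$, of degree between $1$ and $k$, with $\mathbb E[h\mid y,z_V]\ne0$. Suppose that $\mathbb E[\psi(y)\,h\,h'(z_V)]=0$ for all Hermite polynomials $h'$. By (A5), the same holds with $\psi$ replaced by any bounded function of $y$. Completeness of the Hermite basis then gives $\mathbb E[h\mid y,z_V]=0$, a contradiction. So every basis has a nonzero coefficient with $1\le|\alpha_O|\le k$. Each coefficient is continuous in the basis. Compactness of the orthogonal group now gives (13).

Put $\delta_0=\frac12\|I_s-U^\top MU\|\le\frac12$ and $O=\{a:1-m_a\ge\delta_0\}$. This set is nonempty, and $m_a>1/2$ outside it. Take $\alpha$ from (13), and $a\in O$ with $\alpha_a>0$. Let $\alpha'=\alpha-e_a$ and $j=|\alpha'_O|\le k-1$. If $j\ge1$, then

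$$\tau_{\alpha'}\ge(\beta/2)^J\big[(\rho+\beta\mathbf m)^{\alpha'_O}-(\beta\mathbf m)^{\alpha'_O}\big]\ge(\beta/2)^J\rho^j.$$

If $j=0$, then $\tau_{\alpha'}\ge\vartheta(\beta/2)^J\ge\rho(\beta/2)^J$. In both cases $d_\alpha\ge\beta\delta_0(\beta/2)^J\rho^{\bar k-1}$. This proves (10).

**b. The linear part of the empirical error**

We show that, with probability $1-O(1/n)$,

$$|(\mathbb E_n-\mathbb E)h_{M,1}|\le\tfrac14Q(M)+C\vartheta p\ell/n\qquad\text{for all }M\in\mathcal S. \tag{14}$$

By (11), $h_{M,1}$ depends on $M$ only through $W=MU$. For $\zeta,\omega\in\mathbb R^s$, put $V_{r,t}=rU+\beta(W+t(U-W))$ and

$$\Xi_r(\zeta,\omega,W)=\frac d{dt}\Psi\big(r\zeta+\beta(\omega+t(\zeta-\omega)),\ V_{r,t}^\top V_{r,t}\big)\Big|_{t=0}.$$

Then $h_{M,1}=\langle\psi(y),\Xi_\rho-\lambda\Xi_0\rangle$, evaluated at $\zeta=U^\top x$ and $\omega=W^\top x$.

Since $\|F_0\|\le1$, the derivatives of $\Psi$ of each fixed order are bounded on $\|\Sigma\|\le1/2$, uniformly in $u$. For $\|W\|\le1$ and $0\le r\le\rho$, this gives

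$$\|\Xi_r\|+\|\partial_r\Xi_r\|\le C\beta(1+\|\zeta\|+\|\omega\|)^2. \tag{15}$$

Define $\phi_W$ by the same formula as $h_{M,1}$, but with $\zeta$ and $\omega$ projected onto the ball of radius $\ell$. By (15), $|\phi_W|\le C\vartheta$. Also, $\phi_W$ is $C(1+\|x\|)$-Lipschitz in $W$.

The set $\{\|W\|\le1\}$ has an $n^{-4}$-net of logarithmic size at most $Cp\ell$. Bernstein's inequality on this net, together with (9), gives

$$|(\mathbb E_n-\mathbb E)\phi_W|\le C\|\phi_W\|_{L^2}\sqrt{p\ell/n}+C\vartheta p\ell/n$$

for all such $W$, with probability $1-O(1/n)$.

For $M\in\mathcal S$, we have $\|W^\top x_i\|^2\le x_i^\top Mx_i\le\ell^2$. Hence $\phi_W=h_{M,1}$ on the sample. Gaussian tails and (15) give $\|\phi_W-h_{M,1}\|_{L^2}\le n^{-2}$. The first bound in (10) and the arithmetic–geometric mean inequality now yield (14).

**c. Reduction of the degenerate part to a small class**

The matrix $M$ has order $p^2$ parameters. We write $h_M$ as a mixture of kernels with only $3p$ parameters.

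For $g\in\mathbb C^p$, let $e_g(x)=\exp(g\cdot x-g\cdot g/2)$, with the bilinear dot product. Write $g\sim CN(A)$ when the real and imaginary parts of $g$ are independent $N(0,A/2)$ vectors. For $0\preceq A\prec I$,

$$K_A(x,x')=\mathbb E_{g\sim CN(A)}\,e_g(x)e_{\bar g}(x').$$

This is the Gaussian integral form of Mehler's formula. It converges absolutely and also holds for complex $x,x'$.

Let $r\in\{0,\rho\}$. Split a $CN(rI+\beta M)$ vector as $g_0+g$, with independent $g_0\sim CN(rI)$ and $g\sim CN(\beta M)$. Use $e_{g_0+g}(x)=e_g(x)e_{g_0}(x-g)$ and integrate out $g_0$. This gives

$$K_{rI+\beta M}(x,x')=\mathbb E_g\,e_g(x)e_{\bar g}(x')K_{rI}(x-g,x'-\bar g)=K_{rI}(x,x')\,\mathbb E_g\,e^{R_r}, \tag{16}$$

where

$$R_r=\frac{(g-r\bar g)\cdot x+(\bar g-rg)\cdot x'-\operatorname{Re}(g\cdot g)+r\|g\|^2}{1-r^2}.$$

By the heat equation for Gaussian densities, the derivative of $K_A$ in the direction $ww^\top$ is $(w\cdot x-\partial_w)(w\cdot x'-\partial'_w)K_A$. Here $\partial_w$ acts on $x$ and $\partial_w'$ acts on $x'$. This operator maps $K_{rI}e^{R_r}$ to $K_{rI}G_r$, where

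$$G_r=e^{R_r}\left[\frac{\big(w\cdot(x-rx'-g+r\bar g)\big)\big(w\cdot(x'-rx-\bar g+rg)\big)}{(1-r^2)^2}+\frac{r\|w\|^2}{1-r^2}\right].$$

Regard $\theta=(g,w)$ as a vector in $\mathbb R^{3p}$. Let $g\sim CN(\beta M)$. Independently, let $w\sim N(0,\beta\Pi)$ under $\mathbb E_+$, and $w\sim N(0,\beta M)$ under $\mathbb E_-$. Then

$$h_M=\mathbb E_+h_\theta-\mathbb E_-h_\theta,\qquad h_\theta=\kappa\cdot\operatorname{Re}(K_{\rho I}G_\rho-\lambda G_0).$$

The function $G_r$ depends on $x$ only through $v=(\operatorname{Re}g\cdot x,\ \operatorname{Im}g\cdot x,\ w\cdot x)$, and on $x'$ only through the corresponding $v'$. It is holomorphic in $(r,v,v')$ for $|r|<1/2$, and

$$|G_r|\le C\exp\big(C(\|v\|+\|v'\|+\|\theta\|^2)\big). \tag{17}$$

For $\|\theta\|\le1$, define $\tilde h_\theta$ by clipping every coordinate of $v$ and $v'$ to $[-1,1]$. Otherwise set $\tilde h_\theta=0$. Put $\tilde h_M=\mathbb E_+\tilde h_\theta-\mathbb E_-\tilde h_\theta$.

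We now bound the clipping error. Let $\nu(x)=x^\top(M+\Pi)x$. Under $\mathbb E_\pm$, each coordinate of $v$ is a centered Gaussian of variance at most $\beta\nu(x)$. The covariance of $\theta$ has norm at most $\beta$ and trace at most $2\beta s_0$. So if $\nu(x),\nu(x')\le2\ell^2$, then $\tilde h_\theta\neq h_\theta$ with probability at most $Ce^{-c\ell^2}$. By (17) and Cauchy–Schwarz,

$$|h_M-\tilde h_M|\le C(K_{\rho I}+1)\,e^{C\beta(\nu(x)+\nu(x'))}\Big(e^{-c\ell^2}+1\{\max(\nu(x),\nu(x'))>2\ell^2\}\Big). \tag{18}$$

Direct Gaussian integration gives $\mathbb Ee^{\nu(x)/8}\le C$, as well as

$$\mathbb E_{x'}K_{\rho I}(x,x')^2\le Ce^{\|x\|^2/p},\qquad\mathbb EK_{\rho I}^4=\big[(1-\rho^2)^3(1-9\rho^2)\big]^{-p/2}\le C. \tag{19}$$

On the event (9), every $M\in\mathcal S$ has $\nu(x_i)\le2\ell^2$ for all $i$. Average (18) over two sample points, over one sample point and a fresh Gaussian, or over two fresh Gaussians. By (9), (19) and Hölder's inequality, each of these averages is at most $Cne^{-c\ell^2}$. Since $h\mapsto\operatorname{Av}h^\circ$ is linear,

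$$\sup_{M\in\mathcal S}|\operatorname{Av}h_M^\circ|\le2\sup_{\|\theta\|\le1}|\operatorname{Av}\tilde h_\theta^\circ|+n^{-2}. \tag{20}$$

**d. Bounding the degenerate part**

Let $b=K_{\rho I}-1$. Let $\mathbf B=(b(x_i,x'_j))_{i,j\le n}$, where $(x_j')$ is the independent copy in (T2). By (19), $\mathbb E\|\mathbf B\|_F\le Cn$. We claim that

$$\mathbb E\|\mathbf B\|^2\le C\ell\rho^2n^2. \tag{21}$$

Using moments of order $p/4$ and $n\le e^p$, we get $\mathbb E\max_ie^{\|x_i\|^2/p}\le(n2^{p/2})^{4/p}\le C$. Hence $\mathbb E\max_i\|b(x_i,\cdot)\|_{L^2}^2\le C$. Subtracting conditional means and using the fourth moment in (19),

$$\mathbb E\max_i\sum_jb(x_i,x_j')^2\le Cn+(n\cdot n\,\mathbb Eb^4)^{1/2}\le Cn .$$

The operator with kernel $b$ has norm $\rho$. So (T4), applied to the functions $b(\cdot,x_j')$, shows that their Gram matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|\le2n\rho^2+C\ell$.

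Given $(x_j')$, the rows of $\mathbf B$ are i.i.d. with second moment matrix $\Gamma$. A second use of (T4) gives $\mathbb E\|\mathbf B\|^2\le4n^2\rho^2+Cn\ell$. This proves (21), because $n\rho^2\ge1$.

For $\|\theta\|\le1$, write

$$K_{\rho I}G_\rho-\lambda G_0=b\,G_\rho+(G_\rho-G_0)+\vartheta G_0 .$$

By (17) and Cauchy's estimates, the Taylor coefficients in $(v,v')$ of $G_\rho$ and of $G_0$ have absolute sum at most $C$. Those of $G_\rho-G_0$ have absolute sum at most $C\rho$.

Multiplying a matrix entrywise by a monomial in the clipped $v,v'$ scales its rows and columns by numbers in $[-1,1]$. Multiplying it entrywise by $\kappa(y_i,y_j')$, an inner product of vectors of norm at most 1, does not increase its operator norm. Deleting the diagonal at most doubles that norm. So the matrices $H_\theta$ associated with $\tilde h_\theta$ in (T2) satisfy, simultaneously for all $\theta$,

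$$\|H_\theta\|_F\le C(\|\mathbf B\|_F+n),\qquad\|H_\theta\|\le C(\|\mathbf B\|+\vartheta n).$$

Each entry of $H_\theta$ is Lipschitz in $\theta$, with constant $C(K_{\rho I}(x_i,x_j')+1)(1+\|x_i\|+\|x_j'\|)$. Replacing the unit ball by an $n^{-3}$-net therefore changes $\mathbb E\sup_\theta|\varepsilon^\top H_\theta\varepsilon'|$ by at most $C$. The net has logarithmic size at most $Cp\ell$.

Apply (T2), and then (T3) conditionally on both samples. With (21) and $\sqrt p=\rho p\le\vartheta p$, we obtain

$$\mathbb E\sup_{\|\theta\|\le1}|\operatorname{Av}\tilde h_\theta^\circ|\le\frac C{n^2}\Big(n\sqrt{p\ell}+p\ell\,(\sqrt\ell\,\rho n+\vartheta n)\Big)\le\frac{C\ell^2\vartheta p}n .$$

By Markov's inequality and (20), with probability $1-O(1/\ell)$,

$$\sup_{M\in\mathcal S}|\operatorname{Av}h_M^\circ|\le C\ell^3\vartheta p/n. \tag{22}$$

**e. Conclusion**

By (3), (14) and (22), every $M\in\mathcal S$ satisfies

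$$\operatorname{Av}h_M\ge\tfrac12Q(M)-C\ell^3\vartheta p/n .$$

At an $\eta$-stationary point the left side is at most $\eta$. The second bound in (10), with $\beta=\ell^{-4}$ and $\rho=p^{-1/2}$, completes the proof. $\square$

### B.4 PROOF OF COROLLARY 1

*Proof.* For (a), Theorem 2 with $\eta=1/n$ gives $U^\top MU\succeq(1-\delta)I_s$. Put $A=(1-\delta)M$ and $f=\mathbb E[y\mid x]$. Let $f_m$ be the Hermite component of $f$ of degree $m$. Since $0\preceq T_A\preceq I$,

$$\|f-T_Af\|^2\le\langle f,(I-T_A)f\rangle\le\sum_m\big(1-(1-\delta)^{2m}\big)\|f_m\|^2 .$$

Choose $\delta$ so that the right side is at most $\gamma^2/4$.

By convexity, $-\log(1-(1-\delta)u)\le u\log(1/\delta)$ for $u\in[0,1]$. Hence $\mathbb EK_A^2=\det(I-A^2)^{-1}\le\delta^{-s_0}$. The identity used for (7) shows that the softmax prediction has mean squared distance at most $4\delta^{-s_0}/N$ from $T_Af$. It suffices to take $N\ge16\delta^{-s_0}/\gamma^2$.

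For (b), work on the event (9). By (16), both attention kernels are at most $C(K_{\rho I}+1)$ on sample pairs, uniformly over $\mathcal S$. The first two derivatives in $M$ of their logarithms are bounded by $\operatorname{poly}(p)$. So $L$ and its first two derivatives are bounded by $\operatorname{poly}(n)$ on $\mathcal S$, which has bounded diameter.

On a compact convex set, $T$ Frank–Wolfe steps find an $\eta$-stationary point with $\eta=O((\text{range}+\text{curvature})/\sqrt T)$ (Lacoste-Julien, 2016). Thus $T=\operatorname{poly}(n)$ suffices, and each step is a semidefinite program. $\square$

## REFERENCES

[UAM] *Understanding Attention Mechanisms.* Source manuscript.

E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.

G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

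S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219, 2026.

A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.

V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly, 2010.

J. Goldberger, S. Roweis, G. Hinton, R. Salakhutdinov. Neighbourhood components analysis. NeurIPS, 2004.

J. Kossen et al. Self-attention between datapoints. NeurIPS, 2021.

S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

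H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959, 2026.

K. Liu, F. Ruan. A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215, 2020.

A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779, 2026.

S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.

A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.

F. Ruan, K. Liu, M. I. Jordan. Taming nonconvexity in kernel feature selection. arXiv:2106.09387, 2021.

F. Ruan, K. Liu, M. I. Jordan. A compositional kernel model for feature learning. arXiv:2509.14158, 2025.

M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.

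M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.

J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. Found. Comput. Math., 2018.

A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

V. Vu, J. Cho, J. Lei, K. Rohe. Fantope projection and selection. NeurIPS, 2013.

K. Weinberger, G. Tesauro. Metric learning for kernel regression. AISTATS, 2007.

T. Ye et al. Differential Transformer. ICLR, 2025.

L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.
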